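# A Near-Optimal Space–Approximation Tradeoff for Star-Shaped Distances on Data Streams

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a 1-pass $\tilde O(m/D)$-space algorithm that approximates $\rho(x)$ within a factor $D$. Here $x\in\mathbb Z^m$ is the frequency vector of a stream with deletions, and $\rho$ is *any* nonnegative function on $\mathbb R^m$ that obeys the triangle inequality and has symmetric star-shaped balls. This class contains all norms and many non-convex distances. The algorithm is non-uniform, frequencies are polynomially bounded, and values below those that $\rho$ takes on a ball of inverse-polynomial radius are not resolved. For every $D$ up to order $m/\log m$, some $\rho$ in the class requires $\Omega(m/D)$ space in any constant number of passes. The tradeoff is therefore optimal for the class, up to polylogarithmic factors. The main step extends to star-shaped sets a choice of coordinates that, for convex bodies, comes from the $MM^*$ estimate.

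**Keywords:** Streaming algorithms, sketching, norms, star-shaped sets

## 1. INTRODUCTION

A stream of insertions and deletions over a universe $[m]$ defines a frequency vector $x\in\mathbb Z^m$. A basic task is to estimate the size of $x$ with far less memory than it takes to store it. If one data set $a$ is inserted and another data set $b$ is deleted, this is the task of estimating the distance between $a$ and $b$.

For $L_p$ distances the space complexity is understood. Following Alon, Matias and Szegedy [1], Indyk and Woodruff [18] solved the $L_p$ difference problem for $p>2$ in $\tilde O(m^{1-2/p})$ space, matching the lower bounds of [22, 4]. For $L_\infty$ a constant factor requires linear space, and a factor $D$ requires $\Omega(m/D^2)$ space [22, 4]. Guha and Indyk asked which other distances can be sketched (see [6, 8]). The method of [18] has since been extended to sums $\sum_i g(x_i)$ [9, 8] and to all symmetric norms, for which $\tilde O(m/D^2)$ space always suffices [6].

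These algorithms count the items in each frequency class, so they need the distance to be invariant under permutations of the universe. Other algorithms treat particular families, such as Schatten norms [24]. The design of a generic streaming algorithm for norms is posed as an open problem in [6]. The norms with constant-size sketches are characterized in [3]. For an arbitrary norm, however, the only sublinear bound we have found in the literature is the $O(\sqrt m)$-approximation given by John's ellipsoid. General finite metrics admit one-way protocols whose cost decreases as $1/D$ [2], but the messages of those protocols cannot be updated along a stream.

In this paper we determine the worst-case tradeoff when neither permutation invariance nor convexity is assumed. We call $\rho:\mathbb R^m\to[0,\infty)$ a *star-shaped distance* if
$$\rho(x+y)\le\rho(x)+\rho(y)\qquad\text{and}\qquad \rho(\lambda x)\le\rho(x)\ \text{ for } |\lambda|\le1 .$$
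Examples are all norms, the frequency moments $\sum_i|x_i|^p$ for $0<p\le1$, the capped sum $\sum_i\min(|x_i|,1)$, and the distance to an arbitrary linear subspace measured by any of these.

Suppose the frequencies are at most $M$ in absolute value, and let
$$\eta=\sup\{\rho(z):\|z\|_2\le1/M\}.$$
For every star-shaped distance and every $1\le D\le m$, we give a linear sketch of $\tilde O(m/D)$ bits whose output lies between $\rho(x)$ and $D\cdot\max(\rho(x),\eta)$ (Theorem 11). Throughout, $\tilde O$ hides powers of $\log(mM)$. The guarantee is purely multiplicative on nonzero inputs whenever $\eta\le\rho(x)$ for all nonzero integer vectors $x$. This holds, for instance, for every norm whose values on the unit sphere vary by a factor of at most $M$. If real linear measurements are counted instead of bits, norms need no such condition (Corollary 12).

We also construct a star-shaped distance that requires $\Omega(m/(rD))$ bits in $r$ passes, for $D$ up to order $m/\log m$ and $M\ge m^2$ (Theorem 13). Thus the correct rate for the class is $m/D$, rather than the rate $m/D^2$ of $L_\infty$.

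Optimality refers to the class as a whole, and individual distances can be much easier. For the subclass of norms, a gap between $m/D^2$ and $m/D$ remains when $D\ll\sqrt m$. Our bounds concern space only. The algorithm uses tables that depend on $\rho$, and we make no claim about running time.

**Our techniques:** Consider the problem of testing whether $x$ lies in a ball $S$ of $\rho$. Suppose that $S$ is covered by $e^k$ Euclidean balls of radius $O(\sqrt k)$. Then $O(k)$ Gaussian measurements find a nearby center, and $O(k)$ more recover $x$ up to subgaussian noise. If that noise is a sum of $T$ points of $S$, the triangle inequality gives an $O(T)$-approximation. Our main geometric result (Theorem 10) states that every symmetric star-shaped set of polynomial aspect ratio has coordinates in which both properties hold with $T=\tilde O(m/k)$.

For convex $S$ this can be deduced from the $MM^*$ estimate and Sudakov's inequality (see [21]), together with subgaussian comparison [16]. That argument uses duality, which sees only the convex hull, and a point of the hull need not be a short sum of points of $S$. Known extensions of the convex theory [5, 19] assume $p$-convexity, with constants that depend on $p$.

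We obtain the coordinates from an optimization problem instead. Among all random sums $W$ of points of $S$, we maximize the entropy of $W$ minus two penalties, one for its covariance and one for the number of summands. The maximizer turns out to be subgaussian in its own isotropic coordinates. We then prove two statements. First, if $S$ has no small cover in these coordinates, a few more summands gain more entropy than they cost, which contradicts maximality. Second, short sums from the support of an isotropic subgaussian vector approximate *every* subgaussian vector.

Both statements use Eldan's stochastic localization [11]. The second also uses the recent theorems of van Handel [16] and of Hua, Song and Tudose [17], and the averaging of quadratic variations from [13]. Stopping a localization where its covariance is stable is related to [12]. Extracting structure from the optimizer of a penalized entropy is an idea used in [14].

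## 2. NOTATION AND PRELIMINARIES

A stream consists of updates $x_i\leftarrow x_i+\Delta$ with $\Delta\in\mathbb Z$, and its final vector lies in $[-M,M]^m$. We assume $m,M\ge2$. The space of an algorithm is the number of bits it keeps between updates, including its random bits. Fixed tables that do not depend on the stream are not counted.

We write $|x|$ for the Euclidean norm and $\mathbb B$ for its unit ball. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. Differential entropy $h$ and mutual information are measured in nats. All constants in $O(\cdot)$ are absolute. The parameter $L$ always satisfies $L\ge\max(10,\ln m)$.

A set $S$ is *balanced* if $\lambda S\subseteq S$ for all $|\lambda|\le1$. We write $S^{(t)}=S+\dots+S$ with $t$ summands, and $S^{(0)}=\{0\}$. These sets are balanced and increasing in $t$. If $\rho\le\tau$ on $S$, then $\rho\le t\tau$ on $S^{(t)}$ for $t\ge1$.

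A random vector $N$ is *$\sigma$-subgaussian* if $\mathbf E e^{\langle\theta,N\rangle}\le e^{\sigma^2|\theta|^2/2}$ for all $\theta$. By Hölder's inequality, subgaussian constants add under sums, even when the summands are dependent. A law is *1-uniformly log-concave* if its density is $e^{-|x|^2/2}$ times a log-concave function.

FACT 1 ([16, Theorem 1.1], [17, Corollary 1.2 and Proposition 3.3]). *There is an absolute constant $b\in(0,1/2]$ such that every $b$-subgaussian vector $N$ has the following properties.*

1. *$N$ has the law of $G_1+G_2+G_3$ for some, possibly dependent, standard Gaussian vectors $G_i$.*
2. *If $N$ has finite support, it can be coupled with a standard Gaussian $G$ so that $\mathbf E[G\mid N]=N$ and each conditional law of $G$ given $N$ is 1-uniformly log-concave.*

The *localization* of a random vector $X$ is the process $y_s=sX+B_s$, where $B$ is an independent Brownian motion. Let $\mathcal F_s$ be the filtration of $y$, and let $a_s$ and $A_s$ be the mean and covariance of $X$ given $\mathcal F_s$.

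FACT 2 ([11, 10, 15, 7]). *Let $X$ be finitely supported or 1-uniformly log-concave.*

1. *The law of $X$ given $\mathcal F_s$ is its original law reweighted by $e^{\langle y_s,x\rangle-s|x|^2/2}$. Given $\mathcal F_s$, the process $(y_{s+r}-y_s)_{r\ge0}$ is the localization of this conditional law.*
2. *There is an $\mathcal F$-Brownian motion $\beta$ with $dy_s=a_s\,ds+d\beta_s$ and $da_s=A_s\,d\beta_s$. Also, $a_s\to X$ in $L_2$ as $s\to\infty$.*
3. *$\mathbf E[A_{s'}\mid\mathcal F_s]\preceq A_s$ for $s'\ge s$, and $\mathbf EA_1\preceq I$. Moreover, $I(X;y_1)=\frac12\int_0^1\mathbf E\operatorname{tr}A_s\,ds$.*
4. *If $X$ is 1-uniformly log-concave, then $A_s\preceq I/(1+s)$.*

## 3. THE ALGORITHM

### 3.1 An Idealized Algorithm

Fix a star-shaped distance $\rho$, a threshold $\tau$, and a compact balanced set $S$ on which $\rho\le\tau$. We first allow real-valued counters and free randomness, and we assume that the coordinates are favorable. Section 3.4 shows that a linear change of coordinates makes this assumption true.

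ASSUMPTION 3. *The set $S$ is **$(k,T)$-good**, meaning that*

- *$S$ is covered by at most $e^k$ Euclidean balls of radius $3\sqrt k$, and*
- *every 1-subgaussian vector lies in $S^{(T)}$ with probability at least $1-e^{-L}$.*

Let $k\ge L$ be an integer. For a large integer constant $C_0$, put $d=C_0k$ and $T'=\lceil C_0\sqrt L\rceil\,T$.

**Test**$(S,\tau)$:

1. Draw independent $d\times m$ standard Gaussian matrices $\Phi$ and $\Psi$. Maintain $\Phi x$ and $\Psi x$.
2. At the end of the stream, find the first center $z$ of the cover with $|\Phi x-\Phi z|^2\le18kd$. If there is none, reject.
3. Set $\hat x=z+\Psi^{\mathsf T}(\Psi x-\Psi z)/d$.
4. Accept if and only if $\rho(\hat x)\le(T'+2)\tau$.

CLAIM 4. *For each $x$, both of the following hold with probability $1-O(e^{-L})$. If $x\in S$, the test accepts. If the test accepts, then $\rho(x)\le(2T'+3)\tau$.*

*This remains true if $\Phi x$ carries an error of length at most 1 that does not depend on $\Psi$, and $\hat x$ carries an error that lies in $S$.*

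PROOF. By the $\chi^2$ tail bound and a union bound, with probability at least $1-e^{-L}$ every center $z$ satisfies
$$\tfrac d2|x-z|^2\le|\Phi(x-z)|^2\le\tfrac{3d}2|x-z|^2.$$
In that case step 2 finds a center whenever $x\in S$, and any center it finds has $|x-z|\le7\sqrt k$.

Condition on $\Phi$ and put $v=x-z$. If $v=0$ then $\hat x=x$. Otherwise $g=\Psi v/|v|$ is a standard Gaussian in $\mathbb R^d$, and
$$\hat x-x=\Big(\frac{|g|^2}d-1\Big)v+\frac{|v||g|}d\,G^\perp,$$
where $G^\perp$ is a standard Gaussian on $v^\perp$ that is independent of $g$.

With probability $1-O(e^{-L})$ we have $\big||g|^2-d\big|=O(\sqrt{dL})$. Given such a $g$, the first term is a fixed vector of length $O(\sqrt L)$, and the second is $O(1)$-subgaussian. So $\hat x-x$, multiplied by an independent random sign, is $O(\sqrt L)$-subgaussian. By Assumption 3 and the symmetry of $S$, we get $\hat x-x\in S^{(T')}$ with probability at least $1-e^{-L}$.

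Allowing for the error in $\hat x$, this gives $|\rho(\hat x)-\rho(x)|\le(T'+1)\tau$. Both conclusions follow. □

### 3.2 Entropy Growth

In this section $S\subseteq e^L\mathbb B$ is balanced, $k\ge4$, and $S$ **cannot** be covered by $e^k$ balls of radius $3\sqrt k$. We show that, for a suitable $t$, adding $t$ points of $S$ to any vector of covariance at most $I$ raises its entropy by $tk/L^{O(1)}$.

We begin by finding a distribution on $S$ whose covariance is large and barely changes under localization.

LEMMA 5. *For every $\theta\in(0,1)$ there is a finitely supported random vector $X\in S$ whose covariance $C$ and localization satisfy*
$$\operatorname{tr}C\ge\frac{\theta k}{128L^2},\qquad \mathbf E\|A_r^{1/2}-C^{1/2}\|_F^2\le\theta\operatorname{tr}C\quad(0\le r\le1).$$

PROOF. Greedily choose $\lfloor e^k\rfloor+1$ points of $S$ at pairwise distances greater than $3\sqrt k$. Let $X_0$ be uniform on them, and localize $X_0$. Write $y_1=X_0+G$. By the inequality $\sum w_i\le(\sum\sqrt{w_i})^2$ and Jensen's inequality,
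$$H(X_0\mid y_1)=\mathbf E\ln\sum_{x}e^{\langle x-X_0,G\rangle-|x-X_0|^2/2}\le2\ln\mathbf E\sum_xe^{-|x-X_0|^2/8}\le2\ln2 .$$
Hence $I(X_0;y_1)\ge k/2$, and Fact 2 gives
$$J:=\int_0^1\mathbf E\operatorname{tr}A_s\,ds\ge k.$$

Let $f(a)=a\ln(e^{2L+1}/a)$ with $f(0)=0$, and let $\varphi(A)=\operatorname{tr}f(A)$. For $a,c>0$,
$$f(c)-f(a)-(c-a)f'(c)=a\ln(a/c)-a+c\ge(\sqrt a-\sqrt c)^2 .$$
Let $A$ and $A'$ be positive definite on a common subspace. Sum this inequality over all pairs of their eigenvalues, weighting each pair by the squared inner product of the eigenvectors. This gives
$$\varphi(A)-\varphi(A')\ge\operatorname{tr}\big[(A-A')f'(A)\big]+\|A'^{1/2}-A^{1/2}\|_F^2 .$$

All the $A_s$ have the same range. On that range $f'(A_s)\succeq0$, because $A_s\preceq e^{2L}I$. So Fact 2(3) implies, for $s'\ge s$,
$$\varphi(A_s)-\mathbf E[\varphi(A_{s'})\mid\mathcal F_s]\ge\mathbf E\big[\|A_{s'}^{1/2}-A_s^{1/2}\|_F^2\mid\mathcal F_s\big].\tag{1}$$
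In particular, $\varphi(A_s)$ is a nonnegative supermartingale. The tangent to $f$ at $1/m$ shows that $\varphi(A)\le1+3L\operatorname{tr}A$. Therefore $\int_0^1\mathbf E\varphi(A_s)\,ds\le4LJ$.

Put $\epsilon=\theta/(16L)$ and $\Delta_s=\varphi(A_s)-\mathbf E[\varphi(A_{(1+\epsilon)s})\mid\mathcal F_s]\ge0$. Then
$$\int_0^1\mathbf E\Delta_s\,ds=\int_0^1\mathbf E\varphi(A_s)\,ds-\frac1{1+\epsilon}\int_0^{1+\epsilon}\mathbf E\varphi(A_s)\,ds\le4\epsilon LJ=\frac{\theta J}4 .$$

Consider pairs consisting of a time $s\in(0,1]$ and a history up to time $s$. Weight each pair by $\operatorname{tr}A_s$, so that the total weight is $J$. The pairs with $\Delta_s>\theta\operatorname{tr}A_s$ have weight at most $J/4$. Since $\operatorname{tr}A_s\le e^{2L}$, the pairs with $s\operatorname{tr}A_s<k/(8L)$ have weight at most
$$\int_0^{e^{-2L}}e^{2L}\,ds+\int_{e^{-2L}}^1\frac{k}{8Ls}\,ds=1+\frac k4\le\frac J2 .$$

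Fix a pair of neither kind, and put $u=\epsilon s\le1$. Let $X$ be $\sqrt u$ times a sample from the conditional law of $X_0$. Then $X\in S$, and $C=uA_s$ has the required trace. By Fact 2(1) and Brownian scaling, the covariance at time $r$ of the localization of $X$ has the conditional law of $uA_{s+ru}$. By (1) and the supermartingale property, the expectation in the statement is at most $u\Delta_s\le\theta\operatorname{tr}C$. □

The next lemma shows that, in the presence of Gaussian noise, $X$ can be exchanged for a Gaussian of the same covariance. The error has conditional mean zero, so the errors of repeated exchanges add in squares.

LEMMA 6. *Let $X$ be as in Lemma 5. There is a coupling*
$$G_{\rm in}+C^{1/2}Z+\xi=(X-\mathbf EX)+G_{\rm out}$$
*in which $G_{\rm in},Z,G_{\rm out}$ are standard Gaussians, $Z$ is independent of $G_{\rm in}$, $X$ is independent of $G_{\rm out}$, and*
$$\mathbf E[\xi\mid G_{\rm in}]=0,\qquad\mathbf E|\xi|^2\le2\sqrt\theta\operatorname{tr}C .$$

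PROOF. Localize $X-\mathbf EX$, and define $G_{\rm out}$ by $y_1=X-\mathbf EX+G_{\rm out}$. By Fact 2(2),
$$y_1=\int_0^1\big(I+(1-r)A_r\big)\,d\beta_r .$$
Let $P_r=(I+(1-r)A_r)^2-I$. Then $P_r^{1/2}\succeq\sqrt{2(1-r)}\,A_r^{1/2}$. The Itô isometry gives $\int_0^1\mathbf E\operatorname{tr}P_r\,dr=\mathbf E|y_1|^2-m=\operatorname{tr}C$.

Take an independent Brownian motion $\beta'$, and define
$$dB'=(I+P)^{-1/2}\big(d\beta+P^{1/2}d\beta'\big),\qquad dB''=(I+P)^{-1/2}\big(P^{1/2}d\beta-d\beta'\big).$$
This transformation of $(d\beta,d\beta')$ is orthogonal, so $B'$ and $B''$ are independent Brownian motions by Lévy's characterization. Also $dB'+P^{1/2}dB''=(I+P)^{1/2}d\beta$. The required identity therefore holds with
$$G_{\rm in}=B'_1,\qquad Z=\int_0^1\sqrt{2(1-r)}\,dB''_r,\qquad\xi=\int_0^1\Big(P_r^{1/2}-\sqrt{2(1-r)}\,C^{1/2}\Big)dB''_r .$$

Every bounded function of $B'_1$ is a constant plus a stochastic integral against $B'$. Such a function is uncorrelated with $\xi$, so $\mathbf E[\xi\mid G_{\rm in}]=0$. Finally,
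$$\begin{aligned}\mathbf E|\xi|^2&=2\operatorname{tr}C-2\int_0^1\sqrt{2(1-r)}\;\mathbf E\operatorname{tr}\big(P_r^{1/2}C^{1/2}\big)\,dr\\&\le2\int_0^12(1-r)\,\mathbf E\operatorname{tr}\big[(C^{1/2}-A_r^{1/2})C^{1/2}\big]\,dr\le2\sqrt\theta\operatorname{tr}C,\end{aligned}$$
by the Cauchy–Schwarz inequality and Lemma 5. □

LEMMA 7. *There are integers $t,j\ge1$ and a finitely supported random vector $Y\in S^{(t)}$ such that*
$$j\ge\frac{tk}{10^{12}L^5},\qquad\operatorname{tr}\operatorname{Cov}Y\le1000Lj,$$
*and $h(W+Y)\ge h(W)+j$ for every independent $W$ with finite entropy and $\operatorname{Cov}W\preceq I$.*

PROOF. Take $X$ from Lemma 5 with $\theta=(2000L)^{-2}$.

We first select a class of eigenvalues. The eigenvalues of $C$ that exceed $\operatorname{tr}C/(2m)$ carry at least half of the trace, and they fall into at most $2L$ dyadic classes. So some class $(c/2,c]$ contains $j$ eigenvalues, where
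$$jc\ge\operatorname{tr}C/(4L).$$
Let $\Pi$ be the projection onto the corresponding eigenvectors. By Lemma 5 and $\mathbf EA_1\preceq I$,
$$\sqrt{jc/2}\le\|\Pi C^{1/2}\|_F\le\sqrt j+\sqrt{\theta\operatorname{tr}C}\le\sqrt j+\sqrt{jc/8}.$$
Hence $c\le8$. Put $t=\lceil240/c\rceil$, so that $240\le tc\le248$. Then $t\operatorname{tr}C\le1000Lj$. Combined with the lower bound on $\operatorname{tr}C$, this gives the stated bound on $j$.

Next we chain $t$ copies of Lemma 6. Start with a standard Gaussian $G_0$. At step $i$, use fresh randomness to draw $(Z_i,\xi_i,X_i,G_i)$ from the conditional law of $(Z,\xi,X,G_{\rm out})$ given $G_{\rm in}=G_{i-1}$. By induction, each step has the joint law in Lemma 6. Furthermore:

- The $Z_i$ are independent, since each is standard Gaussian given the past.
- The $\xi_i$ are martingale differences.
- The $X_i$ are independent, since $X_i$ is independent of $G_i$, and the later steps depend on the past only through $G_i$.

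Let $Y=\sum_iX_i$. Then $\operatorname{tr}\operatorname{Cov}Y=t\operatorname{tr}C\le1000Lj$. Summing the $t$ identities gives
$$Y-\mathbf EY=C^{1/2}\sum_iZ_i+G_0-G_t+\sum_i\xi_i,\qquad\mathbf E\Big|\sum_i\xi_i\Big|^2\le2\sqrt\theta\cdot1000Lj=j .$$

Let $\Gamma=\Pi C^{1/2}\sum_iZ_i$. This is a $j$-dimensional Gaussian with variance at least 120 in every direction. Take $W$ independent of the whole chain. The vector $\Pi(W+Y-\mathbf E[W+Y])$ differs from $\Gamma$ by the projections of $G_0$, $-G_t$, $\sum_i\xi_i$ and $W-\mathbf EW$. Each of these four projections has $L_2$ norm at most $\sqrt j$.

Thus $\Gamma$ can be estimated from $W+Y$ with mean squared error at most $16j$. Gaussians maximize entropy for a given second moment, so by data processing,
$$h(W+Y)-h(W)=I(Y;W+Y)\ge I(\Gamma;W+Y)\ge\frac j2\ln\frac{120}{16}\ge j.\qquad\square$$

### 3.3 Absorbing Subgaussian Noise

In this section $K$ is a compact balanced set, and $V\in K$ is a $\sigma$-subgaussian vector with $\operatorname{Cov}V=I$. Thus $\sigma\ge1$. Put $\lambda=b/\sigma$, with $b$ as in Fact 1.

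We first show that subtracting a short sum of points of $K$ reduces the variance of a Gaussian.

LEMMA 8. *For $\zeta,\gamma\in(0,1)$ there are $n=O(\zeta^{-4}\ln(2m/\gamma))$ and a coupling*
$$G=u+\sqrt{1-\lambda^2}\,G'+N+\xi,$$
*where $G,G'$ are standard Gaussians, $u\in K^{(n)}$, $N$ is $\zeta$-subgaussian, and $\mathbf E|\xi|\le\gamma$.*

PROOF. Partition $K$ into finitely many cells of diameter at most $\omega$, and let $\hat V$ be the conditional expectation of $V$ given its cell. Then $\hat V$ is $\sigma$-subgaussian and $|V-\hat V|\le\omega$.

By Fact 1(2), a standard Gaussian can be written as $\lambda\hat V+R$, where, given $\hat V$, the vector $R$ is centered and 1-uniformly log-concave. Note that $\operatorname{Cov}R=I-\lambda^2\operatorname{Cov}\hat V$. Localizing $R$ conditionally on $\hat V$, Fact 2 gives
$$R=\int_0^\infty\Gamma_s\,\frac{d\beta_s}{1+s},\qquad0\prec\Gamma_s\preceq I .$$

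Take $n$ independent copies of this construction. Put $\bar R=n^{-1/2}\sum_iR_i$ and $G=\lambda n^{-1/2}\sum_i\hat V_i+\bar R$, so that $G$ is a standard Gaussian. Let $Q_s=\frac1n\sum_i\Gamma_{i,s}^2$. By Lévy's characterization there is a Brownian motion $B$ with
$$\bar R=\int_0^\infty Q_s^{1/2}\,\frac{dB_s}{1+s}.$$

Let $H_s=Q_s^{1/2}-(\mathbf EQ_s)^{1/2}$. Then $\|H_s\|\le\|Q_s-\mathbf EQ_s\|^{1/2}\le1$. The matrix $Q_s$ is an average of $n$ independent matrices between $0$ and $I$, so the matrix Hoeffding inequality [23] gives
$$\Pr[\|H_s\|>\zeta]\le2m\,e^{-n\zeta^4/8}.$$

Split the integrand $Q_s^{1/2}$ into three parts, and recall that $\int_0^\infty(1+s)^{-2}ds=1$.

- The part $(\mathbf EQ_s)^{1/2}$ is deterministic. Its integral is $(\operatorname{Cov}R)^{1/2}G'$ for a standard Gaussian $G'$.
- The part $H_s\mathbf 1[\|H_s\|\le\zeta]$ gives a martingale with total quadratic variation at most $\zeta^2I$. Its integral $N$ is therefore $\zeta$-subgaussian.
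- The integral of the remaining part has second moment at most $2m^2e^{-n\zeta^4/8}$. We choose $n$ to make this at most $\gamma^2/4$.

Set $u=\lambda n^{-1/2}\sum_iV_i\in K^{(n)}$. Replacing each $\hat V_i$ by $V_i$, and $(\operatorname{Cov}R)^{1/2}$ by $\sqrt{1-\lambda^2}\,I$, introduces an error whose expected length tends to 0 with $\omega$. Choose $\omega$ so that this is at most $\gamma/2$. □

LEMMA 9. *For $\gamma\in(0,1)$ there is $J=O(\sigma^{10}\ln^3(2m\sigma/\gamma))$ such that every 1-subgaussian vector $N$ satisfies $\mathbf E\operatorname{dist}(N,K^{(J)})\le\gamma$.*

PROOF. Put $\ell=\ln(2m\sigma/\gamma)$, $p=\lceil1/b\rceil$, $\gamma'=\gamma/(7p)$ and $q=\sqrt{1-\lambda^2}$. Note that $\sum_{i\ge0}q^i\le2/\lambda^2$.

Apply Lemma 8 with $\zeta=b\lambda^2/12$ and error $\gamma'\lambda^2/4$, so that $n=O(\sigma^8\ell)$. Apply it again to $G'$, and continue for $i_0=O(\sigma^2\ell)$ steps, until $q^{i_0}\sqrt m\le\gamma'/2$. Since $K$ is balanced, this decomposes a standard Gaussian as
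$$G=u+N'+\xi,\tag{2}$$
where $u\in K^{(ni_0)}$, $N'$ is $(b/6)$-subgaussian, and $\mathbf E|\xi|\le\gamma'$.

Let $\psi(J)$ be the supremum of $\mathbf E\operatorname{dist}(N,K^{(J)})$ over all $b$-subgaussian $N$. Then $\psi(0)\le\sqrt m$. Write such an $N$ as a sum of three Gaussians by Fact 1(1), and apply (2) to each of them. This expresses $N$ as a point of $K^{(3ni_0)}$, plus a $(b/2)$-subgaussian vector $N''$, plus an error of expected length at most $3\gamma'$.

Since $K^{(J)}$ is balanced, $\operatorname{dist}(N'',K^{(J)})\le\frac12\operatorname{dist}(2N'',K^{(J)})$. Therefore
$$\psi(J+3ni_0)\le\tfrac12\psi(J)+3\gamma' .$$
After $O(\ell)$ rounds we have $\psi(J)\le7\gamma'$ with $J=O(\sigma^{10}\ell^3)$.

Finally, if $N$ is 1-subgaussian then $N/p$ is $b$-subgaussian, and $\operatorname{dist}(N,K^{(pJ)})\le p\operatorname{dist}(N/p,K^{(J)})$. □

### 3.4 Choosing the Coordinates

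We can now remove Assumption 3.

THEOREM 10. *Let $S\subset\mathbb R^m$ be compact and balanced, with $\mathbb B\subseteq S\subseteq R\,\mathbb B$. Let $L\ge\max(10,\ln(mR))$ and $4\le k\le m$. Then there is a linear map $Q$, with $\|Q\|,\|Q^{-1}\|\le e^{O(L)}$, such that $QS$ is $(k,T)$-good for some $T=O(L^{14}m/k)$.*

PROOF. Put $\delta=1/(1000L)$ and $\kappa=k/(10^{13}L^5)$. Let $U$ be uniform on $\{\pm m^{-1/2}\}^m\subset S$. For an integer $t\ge1$ and a random vector $W\in S^{(t)}$, define
$$\Sigma_W=\operatorname{Cov}W+\operatorname{Cov}U,\qquad F(t,W)=h(W)-\frac\delta2\ln\det\Sigma_W-\kappa t .$$

*A maximizer exists.* We have $h(W)\le\frac12\ln\det(2\pi e\Sigma_W)$ and $I/m\preceq\Sigma_W\preceq2t^2R^2I$. Hence $F(t,W)\le m\ln(6tR)-\kappa t$. The uniform distribution on $[-m^{-1/2},m^{-1/2}]^m$, with $t=1$, has $F\ge-\frac m2\ln m-\kappa$. So only finitely many $t$ need to be considered.

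For each $t$, the laws on $S^{(t)}$ form a weakly compact set on which $F$ is upper semicontinuous. Let $(t_0,W)$ be a maximizer. The two bounds above give $\kappa(t_0-1)\le m\ln(6t_0R\sqrt m)$. Since $1\le m/\kappa\le e^{O(L)}$, it follows that
$$t_0=O(mL/\kappa)=O(L^6m/k).$$

Let $Q=\Sigma_W^{-1/2}$, so that $\|Q\|\le\sqrt m$ and $\|Q^{-1}\|\le2t_0R$. Apply $Q$ to $S$, $U$ and $W$, keeping the same names. This changes $F$ only by an additive constant. We now have
$$\Sigma_W=I,\qquad(2t_0R)^{-1}\mathbb B\subseteq S\subseteq e^L\mathbb B .$$

*The set $S$ has a small cover.* If it does not, take $t,j,Y$ from Lemma 7, with $Y$ independent of $W$. Then $W+Y\in S^{(t_0+t)}$ and $\ln\det\Sigma_{W+Y}\le\operatorname{tr}\operatorname{Cov}Y\le1000Lj$. Therefore
$$F(t_0+t,W+Y)-F(t_0,W)\ge j-\frac j2-\kappa t>0,$$
which contradicts maximality.

*The maximizer is subgaussian.* For every $W'\in S^{(t_0)}$ we have $\ln\det\Sigma_{W'}\le\operatorname{tr}(\Sigma_{W'}-I)=\operatorname{tr}\operatorname{Cov}W'-\operatorname{tr}\operatorname{Cov}W$. Maximality then gives
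$$h(W')-\frac\delta2\operatorname{tr}\operatorname{Cov}W'\le h(W)-\frac\delta2\operatorname{tr}\operatorname{Cov}W .\tag{3}$$

Let $w=\mathbf EW$ and $\mathcal Z(y)=\int_{S^{(t_0)}}e^{-\delta|x-y|^2/2}\,dx$. By the Gibbs variational principle, $\ln\mathcal Z(y)$ is the maximum of $h(W')-\frac\delta2\mathbf E|W'-y|^2$ over $W'\in S^{(t_0)}$. The only maximizer is the density proportional to the integrand. By (3), for every $y$,
$$\ln\mathcal Z(y)\le h(W)-\frac\delta2\mathbf E|W-w|^2\le\ln\mathcal Z(w).$$
Taking $y=w$ shows that $W$ has density $e^{-\delta|x-w|^2/2}/\mathcal Z(w)$ on $S^{(t_0)}$. Consequently, for every $\theta\in\mathbb R^m$,
$$\mathbf Ee^{\langle\theta,W-w\rangle}=e^{|\theta|^2/(2\delta)}\,\frac{\mathcal Z(w+\theta/\delta)}{\mathcal Z(w)}\le e^{|\theta|^2/(2\delta)} .$$

*Subgaussian vectors are short sums.* Let $V=(W_1-W_2)/\sqrt2+U$, where $W_1,W_2$ are copies of $W$ and the three vectors are independent. Then $V$ lies in $K=S^{(2t_0+1)}$, and $\operatorname{Cov}V=I$. The vector $U$ is a linear image of independent signs with $\operatorname{Cov}U\preceq I$, so it is 1-subgaussian. Thus $V$ is $\sigma$-subgaussian with $\sigma^2=1+1/\delta=O(L)$.

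Apply Lemma 9 with $\gamma=e^{-L}/(2t_0R)$, which gives $J=O(L^8)$. By Markov's inequality, any 1-subgaussian vector is within distance $(2t_0R)^{-1}$ of $K^{(J)}$ with probability at least $1-e^{-L}$. In that event it lies in $K^{(J)}+S$. So we may take $T=J(2t_0+1)+1=O(L^{14}m/k)$. □

### 3.5 The 1-pass Algorithm

It remains to combine the tests for different thresholds, and to reduce the precision and the randomness.

THEOREM 11. *Let $\rho$ be a star-shaped distance on $\mathbb R^m$, let $1\le D\le m$, and let $\eta=\sup_{|z|\le1/M}\rho(z)$. There is a non-uniform 1-pass algorithm that maintains a linear sketch of $O\big(\frac mD\log^{17}(mM)\big)$ bits and has the following guarantee. On every stream with final vector $x\in[-M,M]^m$, with probability at least $2/3$ it outputs $\tilde\rho$ such that*
$$\rho(x)\le\tilde\rho\le D\cdot\max(\rho(x),\eta).$$

PROOF. Take $L=C_1\ln(mM)$ and $k=\lceil C_1L^{15}m/D\rceil$ for a large constant $C_1$. If $k>m$, we store $x$ exactly. Otherwise $L\le k\le m$.

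The number $\eta$ is finite, since it is at most $\sum_i\rho(e_i)$. By the triangle inequality, every input satisfies $\rho(x)\le\lceil M^2\sqrt m\rceil\eta$. We may therefore assume $\eta>0$, and $O(L)$ thresholds $\tau=\eta,2\eta,4\eta,\ldots$ cover the range of $\rho(x)$. For each threshold define
$$S_\tau=\tfrac1M\mathbb B\ \cup\ \{\lambda v:\ |\lambda|\le1,\ v\in\mathbb Z^m\cap[-M,M]^m,\ \rho(v)\le\tau\}.$$
This set is compact and balanced, and $\rho\le\tau$ on it. Theorem 10, applied to its dilation by $M$, gives a map $Q_\tau$ for which $Q_\tau S_\tau$ is $(k,T)$-good.

**$\rho$-Approximator**:

1. In parallel for all $\tau$, run Test$(Q_\tau S_\tau,\tau)$ on the vector $Q_\tau x$, with the distance $\rho\circ Q_\tau^{-1}$.
2. Output $(2T'+3)\tau$ for the smallest $\tau$ whose test accepts.

With probability $1-O(Le^{-L})$, Claim 4 holds for every threshold. The output is then at least $\rho(x)$. The smallest threshold $\tau\ge\rho(x)$ is accepted, so the output is at most $2(2T'+3)\max(\rho(x),\eta)$. By the choice of $k$, we have $2(2T'+3)\le D$.

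*Precision.* Except with probability $O(e^{-L})$, all Gaussian entries are at most $e^L$ in absolute value. We count the contrary event as a failure. Round the entries of $\Phi Q_\tau$ and $\Psi Q_\tau$ to multiples of $2^{-\lceil C_2L\rceil}$. The set $Q_\tau S_\tau$ contains a ball of radius $e^{-O(L)}$ about the origin, so for a large constant $C_2$ the resulting errors are among those allowed in Claim 4.

After scaling, the final value of each counter is an integer of magnitude $e^{O(L)}$. We maintain it modulo a sufficiently large integer of $O(L)$ bits. There are $O(kL)$ counters, for a total of $O(kL^2)$ bits. For large $C_1$ the overall failure probability is at most $1/4$.

*Randomness.* We use Newman's argument [20]. The output depends only on the matrices and on the final vector, which takes at most $(2M+1)^m$ values. By Hoeffding's inequality and a union bound, there is a fixed list of $O(m\log M)$ choices of the matrices such that, for every $x$, at most a third of the choices fail. The algorithm stores a random index into this list, which takes $O(L)$ bits. □

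COROLLARY 12. *For every norm on $\mathbb R^m$ and every $1\le D\le m$, there is a random linear map with $O(\frac mD\log^{16}m)$ rows from which the norm of any fixed $x\in\mathbb R^m$ can be approximated within a factor $D$, with probability at least $2/3$.*

PROOF. By John's theorem we may assume that the unit ball $K$ satisfies $\mathbb B\subseteq K\subseteq\sqrt m\,\mathbb B$. A constant number of independent Gaussian measurements detects $x=0$, and otherwise estimates $|x|$ within a factor 2 with probability $0.99$. By linearity we can divide the other measurements by this estimate. The norm of the rescaled vector lies in $[1/(2\sqrt m),2]$. Now run the approximator with $L=\Theta(\log m)$, with the $O(\log m)$ dyadic thresholds in this range, and with $S_\tau=\tau K$. □

## 4. THE LOWER BOUND

The hard distance measures how sparsely a vector can be approximated in a large dictionary. The bound already holds for the difference problem, in which one vector is inserted and another is then deleted.

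THEOREM 13. *There is a constant $C$ for which the following holds. Let $m\ge C$, $1\le D\le m/(C\log m)$ and $M\ge m^2$. There is a continuous star-shaped distance $\rho$, with $\eta\le1\le\rho(x)$ for all nonzero $x\in\mathbb Z^m$, such that every $r$-pass algorithm with the guarantee of Theorem 11 uses $\Omega(m/(rD))$ bits.*

PROOF. Let $q=m^2$ and $n=\lfloor e^{m/(8D)}\rfloor$. Let $\mu_1$ be the uniform distribution on $\{\pm1\}^m$. Draw $v_1,\dots,v_n$ independently from $\mu_1$, and let $\mu_0$ be uniform on this list. By Hoeffding's inequality and a union bound, we can fix the list so that every character $\chi$ of $\mathbb Z_q^m$ satisfies
$$|\mathbf E_{\mu_0}\chi-\mathbf E_{\mu_1}\chi|\le\epsilon,\qquad\epsilon=O\big(\sqrt{m\log m/n}\big).\tag{4}$$

Define
$$\rho(x)=\min_{J\subseteq[n]}\Big(|J|+D\cdot\operatorname{dist}\big(x,\operatorname{span}\{v_j:j\in J\}\big)\Big).$$
This function is continuous and does not increase under scaling by $|\lambda|\le1$. Taking unions of index sets proves the triangle inequality. We have $\eta\le D/M\le1$. Also $\rho\ge1$ on nonzero integer vectors, and $\rho(v_j)=1$.

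We next check that a typical $x\sim\mu_1$ has $\rho(x)>D$. If $\rho(x)\le D$, then $|\Pi x|^2\ge m-1$, where $\Pi$ is the projection onto the span of at most $D$ of the $v_j$. For a fixed such $\Pi$ and a standard Gaussian $G$,
$$\mathbf E_xe^{|\Pi x|^2/4}=\mathbf E_G\mathbf E_xe^{\langle\Pi G,x\rangle/\sqrt2}\le\mathbf E_Ge^{|\Pi G|^2/4}\le2^{D/2}.$$
Hence
$$\Pr_{x\sim\mu_1}[\rho(x)\le D]\le(n+1)^D\,2^{D/2}e^{-(m-1)/4}=e^{-\Omega(m)}.$$

Give Alice a uniform $a\in\{0,\dots,q-1\}^m$, and give Bob $b=a-x\bmod q$, where $x$ is drawn from $\mu_0$ or from $\mu_1$. With probability at least $1-1/m$, we have $a-b=x$ over the integers. The players run the algorithm on the stream that inserts $a$ and deletes $b$, and they accept if its output is at most $D$. If the algorithm uses $s$ bits, this protocol uses at most $2rs+1$ bits. Its acceptance probabilities in the two cases differ by at least $1/4$. Fix its random bits so that this difference is preserved.

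The accepted inputs form a disjoint union of at most $2^{2rs+1}$ rectangles. When $x\sim\mu$, a rectangle $\mathcal A\times\mathcal B$ has probability
$$\sum_\chi\widehat{1_{\mathcal A}}(\chi)\,\overline{\widehat{1_{\mathcal B}}(\chi)}\;\mathbf E_\mu\chi .$$
By (4), the Cauchy–Schwarz inequality and Parseval's identity, its probabilities under $\mu_0$ and $\mu_1$ differ by at most $\epsilon$. Thus $2^{2rs+1}\epsilon\ge1/4$. This gives $rs\ge\Omega(m/D)-O(\log m)$, which is $\Omega(m/D)$ for large $C$. □
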